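# THE STATIONARY SET OF A CANONICALLY PERTURBED NONLINEAR PROGRAM WITH REGULAR CONSTRAINTS IS A LIPSCHITZ MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider nonlinear programs with constraints $g(x,p)+y\in K$, where $K$ is a polyhedral convex set and the problem functions and their first derivatives in $x$ are locally Lipschitzian. The parameters are a vector $p$, the translation $y$, and a linear perturbation $v$ of the objective. We prove that the graph of the stationary-point multifunction, with the multipliers eliminated, is a Lipschitz submanifold of the dimension of the parameter space exactly where the constraints are regular. No linear independence, constant rank or second-order condition is required. For $C^\infty$ data, the regular part of the graph remains a Lipschitz submanifold when $(v,y)$ is fixed at almost any value. The first result fails for every closed convex cone $K$ that is not polyhedral.

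AMS Subject Classification: 90C31, 49J53, 14P10

Key Words: Nonlinear programming, Generalized equations, Lipschitz manifolds

## SIGNIFICANCE AND EXPLANATION

When the binding constraints of an optimization problem become redundant, its solution can change arbitrarily faster than its data. This happens even for strictly convex quadratic programs with strictly feasible points. The pairs consisting of a problem and its solution were known to form a continuous surface under suitable assumptions, but such a surface might have cusps or pinches.

We show that it has none, provided that there are finitely many smooth constraints, that they satisfy the usual constraint qualification, and that the right-hand sides and linear costs may vary. Near each of its points the surface can be flattened with bounded distortion of distances. As a result, the optimality conditions can be written locally as a square system of Lipschitz equations which contains no multipliers and whose residual measures the error in the data.

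---

**1. Introduction.** Our subject is the shape of the set of stationary points of a parametrized nonlinear program whose multipliers need not be unique. Let $K$ be a closed convex set in $R^m$. Let $f$ and $g$ be functions from an open subset of $R^n\times R^d$ to $R$ and $R^m$, differentiable in the first variable. We study the problem

$$
\begin{aligned}
\text{minimize}\quad & f(x,p)-\langle v,x\rangle\\
\text{subject to}\quad & g(x,p)+y\in K .
\end{aligned}\tag{1.1}
$$

The parameter $p$ may enter in any way, while $v$ and $y$ are the *canonical* parameters. The choice $K=R^k_-\times\{0\}$ gives the standard problem with inequalities and equations. Robinson's constraints $g\in Q^\circ$, $x\in C$ in [16] correspond to $K=Q^\circ\times C$, in which case $y$ translates $C$ as well as $Q^\circ$.

Write $N_K(s)$ for the normal cone to $K$ at $s$ (empty if $s\notin K$), and use primes for derivatives in $x$. A point $x$ is *stationary* if

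$$
v\in f'(x,p)+g'(x,p)^*N_K\big(g(x,p)+y\big).\tag{1.2}
$$

The set $\Sigma$ of all $(x,p,v,y)$ satisfying (1.2) is the *stationary set*. The constraints are *regular* at a feasible point if

$$
0\in\operatorname{int}\{g(x,p)+y+g'(x,p)R^n-K\}.\tag{1.3}
$$

For the standard problem this is the Mangasarian–Fromovitz condition.

Robinson [16] proved that, in the polyhedral case, regularity and the second-order sufficient condition make the stationary points upper Lipschitzian. He ended with a regular, strictly convex quadratic program whose solution is not locally Lipschitzian, thereby refuting a conjecture of Daniel [3]. The example leaves a question. Is $\Sigma$ itself metrically singular, or is it a good surface which is badly placed over the parameter space, like the graph of the cube root?

To make this precise, call a bijection a *lipeomorphism* if it and its inverse are Lipschitzian. A set $S\subset R^M$ is a *Lipschitz manifold* of dimension $l$ near one of its points if a relative neighborhood of the point, with the Euclidean distance, is lipeomorphic to an open subset of $R^l$. It is a *Lipschitz submanifold* if there is a lipeomorphism $H$ from an open neighborhood $U$ of the point onto an open subset of $R^M$ such that $H(S\cap U)$ is the intersection of $H(U)$ with a subspace of dimension $l$.

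Our main result, in Section 4, concerns polyhedral $K$ and locally Lipschitzian $f'$, $g$ and $g'$. It says that $\Sigma$ is a Lipschitz submanifold of dimension $d+n+m$ near a point if and only if the constraints are regular there. The key to it is proved in Section 3: when the constraint gradients are held fixed, the optimality conditions have linear coordinates whose distortion is bounded independently of those gradients.

In Section 5 we show that for $C^\infty$ data and almost every fixed $(v,y)$, the regular stationary pairs $(x,p)$ form a Lipschitz submanifold of dimension $d$. In Section 6 we show that the main result fails for every nonpolyhedral closed convex cone. Examples in Sections 4 and 5 exclude two natural strengthenings.

Earlier work can be arranged by what is assumed about the constraints. If they do not move, the stationary set is a Lipschitzian graph in suitable linear coordinates. This goes back to Minty [11]; Rockafellar [19] made it a basis for second-order analysis, and Poliquin and Rockafellar [14] extended it to prox-regular functions. If the constraints move but the multipliers are retained as variables, one can use Kojima's equation [6] or Robinson's normal map [17]. These parametrize a different set, whose projection onto $\Sigma$ collapses whole polytopes of multipliers.

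If a constant rank condition and the strong second-order condition are added to regularity, the solution itself is Lipschitzian, as shown by Liu [8] and by Ralph and Dempe [15]. Klatte and Kummer [5] characterized this Lipschitz stability without a rank condition. A recent survey, motivated by the effect of Robinson's example in control, is [9].

Under regularity alone, the known descriptions are topological. Kojima and Hirabayashi [7], for one parameter, and Schecter [20], for several, proved that the stationary set is a topological manifold when a transversality condition holds. Günzel [4] showed that convex quadratic programs supply all generic local models, and that for inequality constraints the closure of the stationary set is generically a manifold with boundary. Benko and Rockafellar [1] use topological parametrizations of graphs to prove implicit-function theorems. We know of no earlier result giving Lipschitz charts for moving constraints under regularity alone.

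We first recall the topological parametrization, since its defect suggests what should replace it.

**2. A review of the classical parametrization.** It costs nothing to replace (1.2) by the generalized equation

$$
v\in F(x,p)+A(x,p)N_K\big(g(x,p)+y\big),\tag{2.1}
$$

where $F$ takes values in $R^n$ and $A$ in the $n\times m$ matrices. No relation among $F$, $A$ and $g$ is assumed, so variational inequalities are included. From now on $\Sigma$ denotes the solution set of (2.1).

For a matrix $A$, define

$$
G(A):=\{(s,w)\in R^m\times R^n\mid w\in AN_K(s)\},\qquad
\mathcal G:=\{(A,s,w)\mid (s,w)\in G(A)\}.
$$

With the substitutions

$$
A=A(x,p),\qquad s=g(x,p)+y,\qquad w=v-F(x,p),\tag{2.2}
$$

relation (2.1) says that $(A,s,w)\in\mathcal G$.

DEFINITION 2.1: *A point $(A,s,w)$ of $\mathcal G$, or a point of $\Sigma$ corresponding to it by (2.2), is regular if $s\in\operatorname{int}(K+A^*R^n)$.*

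For (1.1) this is (1.3). By separation it is equivalent to $\ker A\cap N_K(s)=\{0\}$. Since $N_K$ has a closed graph, the regular points form a relatively open set.

The next theorem is the counterpart, in this setting, of the manifold theorems of [7], [20] and [4]. The use of a quadratic program as a chart is as in [4].

THEOREM 2.2: *Let $K$ be closed and convex, and let $F$, $A$ and $g$ be continuous. Then $\Sigma$ is a topological manifold (without boundary) of dimension $d+n+m$ near a point $\sigma_0\in\Sigma$ if and only if $\sigma_0$ is regular.*

PROOF: Using (2.2), define a continuous map on $\Sigma$ by

$$\theta(x,p,v,y):=(x,p,s+A^*w).$$

Two points with the same image have the same $A$ and satisfy $s-s'=-A^*(w-w')$. Writing $w=Au$ and $w'=Au'$ with $u\in N_K(s)$ and $u'\in N_K(s')$, we find

$$0\le\langle u-u',s-s'\rangle=-|w-w'|^2 .$$

Thus $\theta$ is injective.

Let $(A_0,s_0,w_0)$ correspond to $\sigma_0$, and put $q_0:=s_0+A_0^*w_0$. If $\Sigma$ is a manifold of the stated dimension near $\sigma_0$, invariance of domain shows that $\theta(\Sigma)$ is a neighborhood of $\theta(\sigma_0)$. Then $K+A_0^*R^n$ contains a neighborhood of $q_0$, and hence of $s_0$.

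Conversely, let $\sigma_0$ be regular. Consider minimizing $\frac12|w|^2$ subject to $s+A^*w=q$ and $s\in K$. The stationary points are the feasible pairs in $G(A)$. For $(A,q)=(A_0,q_0)$, regularity and the second-order sufficient condition hold at $(s_0,w_0)$. By [16, Th. 3.3], every neighborhood of $(s_0,w_0)$ contains a stationary point when $(A,q)$ is close enough to $(A_0,q_0)$. Thus $\theta$ takes neighborhoods of $\sigma_0$ to neighborhoods. The same holds at every regular point, so $\theta$ maps the regular part of $\Sigma$ homeomorphically onto an open set. This completes the proof.

The coordinate $s+A^*w$ is poorly scaled. A change $\Delta u$ in the multiplier moves the point by $A\Delta u$, but moves the coordinate by $A^*A\Delta u$. When binding gradients are nearly dependent, the second quantity can be much smaller than the first. We shall therefore look for a substitute for $A^*$.

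If $K$ is polyhedral, it agrees near $s_0$ with a translate of its tangent cone. In local arguments we may therefore suppose that $K$ is a cone and that $s_0=0$. Then $N_K(s)=K^\circ\cap s^\perp$ for $s\in K$, where $K^\circ$ is the polar cone, and regularity means that

$$
\ker A_0\cap K^\circ=\{0\}.\tag{2.3}
$$

LEMMA 2.3: *Let $K$ be a closed convex cone and let (2.3) hold. There are a closed ball $\mathcal N$ about $A_0$ and a constant $\kappa$ such that $|u|\le\kappa|Au|$ for $A\in\mathcal N$ and $u\in K^\circ$. The part of $\mathcal G$ lying over $\mathcal N$ is closed. If $A,A'\in\mathcal N$ and $(s,w)\in G(A)$, there is $(s,w')\in G(A')$ with*

$$
|w-w'|\le\kappa\,|w|\,\|A-A'\|.\tag{2.4}
$$

PROOF: The first assertion follows from compactness of the unit sphere in $K^\circ$. It bounds the multipliers along any convergent sequence in $\mathcal G$ over $\mathcal N$, which gives the second. For the third, write $w=Au$ with $u\in N_K(s)$ and take $w':=A'u$.

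**3. Uniform coordinates for a fixed constraint matrix.** In this section $K$ is a polyhedral convex cone. We shall show that the sets $G(A)$ are Lipschitzian graphs with a common constant, however ill-conditioned $A$ may be.

Let $\Pi$ be the projector on $K^\circ$. The formulas $u=\Pi(z)$ and $s=z-\Pi(z)$ put $R^m$ in one-to-one correspondence with the pairs $(s,u)$ for which $u\in N_K(s)$. The *normal map* of an $m\times m$ matrix $M$ is $z\mapsto s+Mu$.

For each nonempty face $C$ of $K^\circ$, let $E$ be its span and $P_E$ the orthogonal projector on $E$. The cells $C+(K\cap E^\perp)$ cover $R^m$. On such a cell $\Pi=P_E$, so the normal map is linear there, with determinant $\det(P_EM|_E)$ (equal to 1 if $E=\{0\}$). Robinson's homeomorphism theorem [17, Th. 4.3] states that the normal map is a homeomorphism of $R^m$ if these determinants all have the same nonzero sign.

THEOREM 3.1: *There are a constant $L$ and a finite set $\mathcal B$ of $m\times n$ matrices, depending only on $K$ and $n$, with the following property. For every $n\times m$ matrix $A$, some $B\in\mathcal B$ satisfies*

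$$
|s-s'|+|w-w'|\le L\,|(s+Bw)-(s'+Bw')|\quad\text{for all }(s,w),(s',w')\in G(A).\tag{3.1}
$$

*If $\ker A\cap K^\circ=\{0\}$, then for any $B$ satisfying (3.1) the map $(s,w)\mapsto s+Bw$ takes $G(A)$ onto $R^m$.*

PROOF: We first treat injective linear maps $A:R^m\to R^{n+m}$. Call such a map *$\lambda$-good* if there is $B$ with $\|B\|\le\lambda$ such that (3.1) holds with constant $\lambda$ and $s+Bw$ takes $G(A)$ onto $R^m$. We claim that for some $\lambda$ all of these maps are $\lambda$-good.

If not, choose for each $k$ an injective $A_k$ that is not $k$-good. For each of the finitely many nonzero subspaces $E$ above, take the polar decomposition

$$A_k|_E=U_{k,E}H_{k,E}.$$

Here $H_{k,E}$ is symmetric and positive definite on $E$, and $U_{k,E}$ is an isometry from $E$ into $R^{n+m}$. Pass to a subsequence along which all these isometries converge. Fix an index $l$ such that $\|U_{k,E}-U_{l,E}\|\le\frac12$ for every $E$ and all later $k$, and put

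$$B:=A_l^* .$$

For these $k$ we have

$$
P_EBA_k|_E=H_{l,E}\,(U_{l,E}^*U_{k,E})\,H_{k,E}.\tag{3.2}
$$

The middle factor is within $\frac12$ of the identity, so the determinant of (3.2) is positive. The normal map of $BA_k$ is therefore a homeomorphism. Hence the equation $q=s+Bw$ defines $(s,w)\in G(A_k)$ as a continuous function of $q\in R^m$.

Consider two values of $q$ in the image of one cell. The corresponding differences satisfy $\Delta u\in E$ and $\Delta s\in E^\perp$. Put $\eta:=H_{k,E}\Delta u$, so that $|\eta|=|\Delta w|$. By (3.2),

$$P_E\Delta q=H_{l,E}(U_{l,E}^*U_{k,E})\eta .$$

It follows that

$$
|\Delta w|\le2\|H_{l,E}^{-1}\|\,|\Delta q|,\qquad|\Delta s|\le|\Delta q|+\|B\|\,|\Delta w| ,
$$

with $\Delta w=0$ if $E=\{0\}$. These bounds do not involve $k$. The images of the cells are finitely many closed convex sets covering $R^m$, so by subdividing line segments we obtain (3.1) with a constant independent of $k$. Thus $A_k$ is $k$-good for large $k$. This contradiction proves the claim.

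Now let $A$ be any $n\times m$ matrix. Apply the claim to the injective maps $u\mapsto(Au,\varepsilon u)$, obtaining matrices $(B_\varepsilon,B'_\varepsilon)$ of norm at most $\lambda$. For any two pairs $(s,u)$ in the graph of $N_K$,

$$|\Delta s|+|A\Delta u|\le\lambda\,|\Delta s+B_\varepsilon A\Delta u+\varepsilon B'_\varepsilon\Delta u| .$$

Let $\varepsilon\downarrow0$ along a sequence for which $B_\varepsilon$ converges to some $B_0$. Then $B_0$ satisfies (3.1) with constant $\lambda$. Any $B$ within $1/(2\lambda)$ of $B_0$ satisfies it with constant $L:=2\lambda$. We may therefore take $\mathcal B$ to be a finite $1/(2\lambda)$-net in the ball of radius $\lambda$.

Finally, suppose that $\ker A\cap K^\circ=\{0\}$. Given $q$, there are pairs with $u_\varepsilon\in N_K(s_\varepsilon)$ and

$$q=s_\varepsilon+B_\varepsilon Au_\varepsilon+\varepsilon B'_\varepsilon u_\varepsilon .$$

Comparison with the pair $(0,0)$ gives $|s_\varepsilon|+|Au_\varepsilon|\le\lambda|q|$, so the $u_\varepsilon$ are bounded by Lemma 2.3. Passing to the limit, we see that $s+B_0w$ takes $G(A)$ onto $R^m$. Thus $G(A)$ is lipeomorphic to $R^m$. For any other $B$ satisfying (3.1), the image of $G(A)$ is then open by invariance of domain and closed by completeness, so it is $R^m$. This completes the proof.

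Now let $A_0$ and $\mathcal N$ be as in Lemma 2.3. For $B\in\mathcal B$, let $\mathcal A_B$ be the set of $A\in\mathcal N$ satisfying (3.1). These sets cover $\mathcal N$. They are closed, since (3.1) is a family of weak inequalities in $A$ indexed by pairs of points in the graph of $N_K$. By the Tarski–Seidenberg theorem [2] they are semialgebraic, as is $\mathcal G$.

COROLLARY 3.2: *For each $B\in\mathcal B$ there is a function $W_B:\mathcal A_B\times R^m\to R^n$, Lipschitzian on bounded sets, such that for $A\in\mathcal A_B$,*

$$
(s,w)\in G(A)\iff w=W_B(A,s+Bw).\tag{3.3}
$$

PROOF: Theorem 3.1 defines $W_B$ and shows that it is $L$-Lipschitzian in its second argument, with $W_B(A,0)=0$. Let $A,A'\in\mathcal A_B$, $w:=W_B(A,q)$ and $s:=q-Bw$. Take $w'$ as in (2.4). Then $w'=W_B(A',q+B(w'-w))$, and so

$$|W_B(A',q)-w|\le(1+L\|B\|)\,|w-w'|\le(1+L\|B\|)\,\kappa L\,|q|\,\|A-A'\| .$$

**4. Lipschitz manifold structure in the polyhedral case.** We now have good coordinates over each of finitely many closed sets of matrices. They disagree where those sets meet, and the sets may have cusps. The first task is to assemble them into one chart.

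By a *Lipschitz family* we mean a collection of maps $h_a:R^k\to R^k$, for $a\in R^N$, such that $(a,z)\mapsto(a,h_a(z))$ is a lipeomorphism of $R^N\times R^k$ onto itself and $h_0(0)=0$. Compositions and inverses of Lipschitz families are Lipschitz families. So is $h_{\alpha(a)}$, if $\alpha$ is Lipschitzian and $\alpha(0)=0$.

Fix a subspace $\Lambda\subset R^k$. We say that $h$ *straightens* a set $S\subset R^N\times R^k$ *over* $X\subset R^N$ if

$$(a,z)\in S\iff h_a(z)\in\Lambda$$

for all $(a,z)$ near the origin with $a\in X$.

We shall follow the classical proof that a fiber bundle over a cube is trivial, transporting fibers along parallel lines. To keep the transport Lipschitzian we need Valette's regular vector theorem [22], [23]:

*If $X\subset R^N$ is semialgebraic and has empty interior, some semialgebraic lipeomorphism of $R^N$ onto itself carries $X$ into the union of the graphs of finitely many semialgebraic Lipschitzian functions $\xi_1\le\dots\le\xi_\rho$ on $R^{N-1}$.*

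LEMMA 4.1: *Let finitely many closed semialgebraic sets $X_j$ cover a neighborhood of the origin in $R^N$. If for each $j$ some Lipschitz family $h^j$ straightens $S$ over $X_j$, then some Lipschitz family straightens $S$ over $R^N$.*

PROOF: We use induction on $N$, the case $N=0$ being trivial. By adjoining the complement of a small open ball, over which any family straightens $S$, we may suppose that the $X_j$ cover $R^N$.

Apply Valette's theorem to the union of the boundaries of the $X_j$, and change the variable $a$ accordingly, keeping the origin fixed. Write $a=(a',t)$ with $t\in R$. Put $\xi_0:=-\infty$ and $\xi_{\rho+1}:=+\infty$. The boundaries then miss each of the bands

$$O_i:=\{(a',t)\mid\xi_i(a')<t<\xi_{i+1}(a')\},\qquad0\le i\le\rho .$$

We may arrange that each band is connected or empty. The two outer bands are connected. For the others, the open set on which $\xi_i<\xi_{i+1}$ has finitely many components $V_1,\dots,V_c$. Insert into the list, for $b=1,\dots,c-1$, the function equal to $\xi_{i+1}$ on $V_1\cup\dots\cup V_b$ and to $\xi_i$ elsewhere. These functions are Lipschitzian, because $\xi_i=\xi_{i+1}$ on the boundary of each component. After renumbering, the closure of each band $O_i$ lies in a single set $X_{j(i)}$.

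For $a=(a',t)$, let $t_i$ be the median of $0$, $t$ and $\xi_i(a')$, and put $a_i:=(a',t_i)$. Each $a_i$ is a Lipschitzian function of $a$ vanishing at the origin, and

$$\min\{0,t\}=t_0\le t_1\le\dots\le t_{\rho+1}=\max\{0,t\}.$$

If $t_i<t_{i+1}$, then $\xi_i(a')\le t_i<t_{i+1}\le\xi_{i+1}(a')$. Thus $a_i$ and $a_{i+1}$ either coincide or both belong to $X_{j(i)}$. In either case the Lipschitz family

$$\tau^i_a:=\big(h^{j(i)}_{a_i}\big)^{-1}\circ h^{j(i)}_{a_{i+1}}$$

satisfies, near the origin,

$$(a_{i+1},z)\in S\iff(a_i,\tau^i_a(z))\in S .$$

Let $T_a$ be $\tau_a^0\circ\dots\circ\tau_a^\rho$ if $t\ge0$, and the inverse of this composition if $t\le0$. Both expressions give the identity when $t=0$, so $T$ is a Lipschitz family. Near the origin,

$$(a,z)\in S\iff((a',0),T_a(z))\in S .$$

The induction hypothesis, applied in the hyperplane $t=0$, gives a family $h'_{a'}$ straightening $S$ there. Then $h'_{a'}\circ T_a$ straightens $S$ over $R^N$. This completes the proof.

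We can now put the optimality conditions into a normal form which does not depend on the problem functions.

THEOREM 4.2: *Let $K$ be polyhedral and convex, and let $\omega_0=(A_0,s_0,w_0)$ be a regular point of $\mathcal G$. There are functions $\Phi$ and $\Psi$, with values in $R^m$ and $R^n$ and vanishing at $\omega_0$, such that*

$$(A,s,w)\mapsto\big(A,\Phi(A,s,w),\Psi(A,s,w)\big)$$

*is a lipeomorphism of the whole space onto itself, and near $\omega_0$,*

$$w\in AN_K(s)\iff\Psi(A,s,w)=0 .$$

PROOF: Suppose, as we may, that $K$ is a cone and $s_0=0$. The sets $\mathcal A_B$ containing $A_0$ cover a neighborhood of $A_0$. For each of them, restrict the second argument of $W_B$ to a ball about $Bw_0$, and extend the result to a Lipschitzian function on the whole space. With the origin placed at $\omega_0$, the formula

$$h_A(s,w):=\big(s+B(w-w_0),\;w-W_B(A,s+Bw)\big)$$

defines a Lipschitz family, since it is an affine isomorphism followed by a Lipschitzian shear. By (3.3) it straightens $\mathcal G$ over $\mathcal A_B$, with $\Lambda=R^m\times\{0\}$. Lemma 4.1 now gives a single family, whose components are $\Phi$ and $\Psi$.

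Our main result follows at once.

THEOREM 4.3: *Let $K$ be polyhedral and convex, let $F$, $A$ and $g$ be locally Lipschitzian, and let $\sigma_0\in\Sigma$. The following are equivalent:*

(a) *$\sigma_0$ is regular.*

(b) *$\Sigma$ is a topological manifold of dimension $d+n+m$ near $\sigma_0$.*

(c) *$\Sigma$ is a Lipschitz submanifold of dimension $d+n+m$ near $\sigma_0$.*

*The lipeomorphism in (c) can be chosen to leave $x$ and $p$ unchanged.*

PROOF: Clearly (c) implies (b), and (b) implies (a) by Theorem 2.2. Assume (a), and use (2.2). The map $(x,p,v,y)\mapsto(x,p,s,w)$ is a local lipeomorphism. By Theorem 4.2 and the Lipschitz continuity of $A(x,p)$, so is

$$(x,p,s,w)\mapsto\big(x,p,\Phi(A,s,w),\Psi(A,s,w)\big).$$

Near $\sigma_0$, their composition takes $\Sigma$ onto the set where the last $n$ coordinates vanish.

The function $\Psi$ eliminates the multipliers from (2.1) without changing the scale of the residual.

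COROLLARY 4.4: *Assume the hypotheses of Theorem 4.3, with $\sigma_0$ regular. Near $\sigma_0$, relation (2.1) is equivalent to the $n$ Lipschitzian equations*

$$
\Psi\big(A(x,p),\,g(x,p)+y,\,v-F(x,p)\big)=0 .\tag{4.1}
$$

*The norm of the left side is bounded above and below by positive constant multiples of the least change in $(v,y)$ that makes $x$ a solution.*

PROOF: That least change is the distance from $(s,w)$ to $G(A)$. The point with the same $A$ and $\Phi$, but with $\Psi=0$, belongs to $G(A)$ and is within a constant multiple of $|\Psi|$ of $(s,w)$. A nearest point of $G(A)$ is therefore also near $(s_0,w_0)$, so $\Psi$ vanishes there. Lipschitz continuity of $\Psi$ gives the opposite bound.

We also obtain a valid replacement for Daniel's conjecture. It applies in particular to regular, strictly convex quadratic programs.

COROLLARY 4.5: *Assume in addition that near $\sigma_0$ the set $\Sigma$ is the graph of a continuous function $x(\cdot)$, defined on a neighborhood of $(p_0,v_0,y_0)$. Then there is a Lipschitzian homeomorphism $\gamma$ from an open subset of $R^{d+n+m}$ onto a neighborhood of $(p_0,v_0,y_0)$ such that $x\circ\gamma$ is Lipschitzian and, for some $c>0$,*

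$$|\gamma(t)-\gamma(t')|+|x(\gamma(t))-x(\gamma(t'))|\ge c\,|t-t'| .$$

PROOF: Parametrize $\Sigma$ by Theorem 4.3, and let $\gamma$ be the parameter component. The projection of the graph of a continuous function onto its domain is a homeomorphism.

One might hope that $\Sigma$ is even a Lipschitzian graph in suitable $C^1$ coordinates, which is the property considered in [19]. The last example in the report version of [16] shows that this is false. Take $K=R^2_-$, $f=\frac12|x|^2$, $a=(1,1)$, $b=(1,-1)$ and

$$g(x,p)=-(aa^*+p_1I)x+\tfrac12(2+p_1)a+p_2b,$$

and let $p$ range over a full neighborhood of the origin. The point with $x=\frac12a$ and all parameters zero is a regular point of $\Sigma$. Near it we may use as smooth coordinates $x$, $p_2$, $s$ and

$$\mu:=-\langle w,a\rangle/(2+p_1),\qquad\nu:=\mu p_1,\qquad\beta:=-\langle w,b\rangle .$$

Here $\mu$ is near $\frac12$. The multipliers $(\mu,0)$ and $(0,\mu)$ show that $\Sigma$ locally contains the sets

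$$\{s_1=0,\ s_2\le0,\ \beta=\nu\}\quad\text{and}\quad\{s_1\le0,\ s_2=0,\ \beta=-\nu\}.$$

Arbitrarily near our point, secants joining these sets take every direction in the hyperplane $\Delta s_1+\Delta s_2=0$. But the limiting secant directions of a Lipschitzian graph of codimension two avoid a two-dimensional subspace, and this property survives $C^1$ changes of coordinates. Every such subspace meets a hyperplane nontrivially. Thus nonsmooth coordinate changes cannot be avoided in Theorem 4.3.

**5. Fixing the canonical parameters.** Throughout this section $K$ is polyhedral. We shall prove that almost every section

$$\Sigma_{v,y}:=\{(x,p)\mid(x,p,v,y)\in\Sigma\}$$

is a Lipschitz submanifold at its regular points. This does not follow formally from Theorem 4.3, because level sets of Lipschitzian maps need not be manifolds.

We call a map *strictly differentiable* at a point if it differs from an affine map by a function whose Lipschitz constant tends to zero on shrinking neighborhoods of the point. The chain rule and the inverse-function theorem hold for such maps. Put $N:=nm$ and $k:=m+n$, so that $\mathcal G\subset R^N\times R^k$.

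LEMMA 5.1: *Let $\omega_0$ be a regular point of $\mathcal G$. Let $D$ be a subspace spanned by values at $\omega_0$ of Lipschitzian vector fields whose local flows preserve $\mathcal G$. Let $j$ be a $C^1$ map from an open subset of $R^e$ to $R^N\times R^k$, with $j(r_0)=\omega_0$ and*

$$
j'(r_0)R^e+D\supset\{0\}\times R^k .\tag{5.1}
$$

*Then $j^{-1}(\mathcal G)$ is a Lipschitz submanifold of codimension $n$ near $r_0$.*

PROOF: Reduce to the case of a cone, place the origin at $\omega_0$, and denote points by $\omega=(a,z)$. Define

$$D_0:=\{z\mid(0,z)\in D\},\qquad Y:=D_0^\perp\subset R^k .$$

Let $V$ be a complement in $R^N$ of the projection of $D$. Then $V\times Y$ is a complement of $D$. We shall project along the flows onto $V\times Y$, straighten $\mathcal G$ there, and pull the result back by $j$.

Choose fields $X_1,\dots,X_c$ of the given kind whose values at the origin form a basis of $D$, and let $\varphi^i_t$ be their flows. The function $\varphi^i_t(\omega)-\omega-tX_i(0)$ has a small Lipschitz constant near the origin: in $t$ by continuity of $X_i$, and in $\omega$ by Gronwall's inequality. Hence

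$$\Xi(t,\omega):=\varphi^1_{t_1}\circ\dots\circ\varphi^c_{t_c}(\omega)$$

is strictly differentiable at the origin, with derivative $(t,\omega)\mapsto\omega+\sum t_iX_i(0)$. Its restriction to $R^c\times(V\times Y)$ has a local inverse. Let $\pi$ be the $V\times Y$ component of that inverse. The strict derivative of $\pi$ is the projector $P$ on $V\times Y$ along $D$, and near the origin

$$
\omega\in\mathcal G\iff\pi(\omega)\in\mathcal G .\tag{5.2}
$$

Next, fix $B$ with $A_0\in\mathcal A_B$. For points with $A\in\mathcal A_B$, put

$$\psi(a,z):=w-W_B(A,s+Bw).$$

This function is Lipschitzian near the origin and vanishes exactly on $\mathcal G$. With $\iota\eta:=(-B\eta,\eta)$ for $\eta\in R^n$, it satisfies

$$
\psi(a,z+\iota\eta)=\psi(a,z)+\eta .\tag{5.3}
$$

We claim that for $\delta\in D_0$,

$$
\psi(a,z+\delta)-\psi(a,z)=o(|\delta|)\quad\text{as }(a,z,\delta)\to0 .\tag{5.4}
$$

By (5.3), replacing $z$ by $z-\iota\psi(a,z)$ does not change the left side, so we may suppose that $(a,z)\in\mathcal G$. Choose $t$ with $\sum t_iX_i(0)=(0,\delta)$. The point $\Xi(t,(a,z))$ belongs to $\mathcal G$ and is within $o(|\delta|)$ of $(a,z+\delta)$. By (2.4) there is also such a point whose first component is exactly $a$. Since $\psi$ vanishes at that point, (5.4) follows.

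Let $\iota'\eta$ be the orthogonal projection of $\iota\eta$ on $Y$. From (5.3) and (5.4),

$$\psi(a,z+\iota'\eta)=\psi(a,z)+\eta+o(|\eta|)\quad\text{as }(a,z,\eta)\to0 .$$

In particular $\iota'$ is injective. Write the points of $Y$ as $z_1+\iota'\eta$, with $z_1$ in a complement of $\iota'R^n$. For small $(a,z_1)$, the map

$$\eta\mapsto\eta-\psi(a,z_1+\iota'\eta)$$

is a contraction, with modulus $\frac12$, of a fixed small ball into itself. Near the origin the equation $\psi=0$ is therefore equivalent to $\eta=\phi(a,z_1)$, where $\phi$ is Lipschitzian.

Extend $\phi$ and shear as in Theorem 4.2. After a linear change of coordinates in $Y$, this straightens $\mathcal G\cap(V\times Y)$ over the part of $V$ corresponding to $\mathcal A_B$, onto a fixed subspace $\Lambda\subset Y$ of codimension $n$. Lemma 4.1 now gives a Lipschitz family $h$ that straightens it over $V$.

Finally, write $\pi\circ j=(\alpha,\zeta)$, with values in $V\times Y$. By (5.1), the range of $Pj'(r_0)$ contains $\{0\}\times Y$. We can therefore choose linear coordinates $(z,r')$ for $r-r_0$, with $z\in Y$, in which the partial strict derivative of $(\alpha,\zeta)$ with respect to $z$ is $z\mapsto(0,z)$. Define

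$$H(r):=\big(h_{\alpha(r)}(\zeta(r)),\,r'\big).$$

Let $\lambda$ be a Lipschitz constant for $h$ and its inverse family. For any $\varepsilon>0$, two points close enough to $r_0$ and having the same $r'$ satisfy

$$|\Delta H|\ge\lambda^{-1}|\Delta\zeta|-\lambda|\Delta\alpha|\ge\big(\lambda^{-1}(1-\varepsilon)-\lambda\varepsilon\big)|\Delta z| .$$

As $H$ is Lipschitzian and preserves $r'$, it is a lipeomorphism near $r_0$, and its image is open by invariance of domain. By (5.2), $j(r)\in\mathcal G$ exactly when the first component of $H(r)$ lies in $\Lambda$. This completes the proof.

The vector fields will come from Lipschitz stratifications. These were introduced by Mostowski [12] and constructed for compact subanalytic sets by Parusiński [13, §1]. Their extension property for vector fields gives the following statement:

*A compact semialgebraic set has a finite partition into analytic submanifolds $Z$ such that every vector tangent to $Z$ at a point $\omega$ is the value at $\omega$ of a Lipschitzian vector field, defined near $\omega$ in the ambient space, whose local flow preserves the set.*

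To obtain (5.1) we apply Sard's theorem to the canonical parameters, as Spingarn and Rockafellar did in [21]. Since we do not perturb $A(x,p)$, we need a variant for zero sets that may be singular. Its proof borrows the induction from the usual proof of Sard's theorem [10].

LEMMA 5.2: *Let $\Gamma$ and $\chi$ be $C^\infty$ maps from a second countable manifold to $R^c$ and $R^k$, where $k\ge1$. Call a point bad if $\Gamma$ vanishes there and $d\chi(\ker d\Gamma)\ne R^k$. Then $\chi$ takes the bad points to a set of measure zero.*

PROOF: We use induction on the dimension of the manifold, the case of dimension zero being clear. Bad points with $d\Gamma=0$ are critical points of $\chi$, and Sard's theorem applies to them. Every other bad point lies in one of the hypersurfaces $\{\Gamma_i=0,\ d\Gamma_i\ne0\}$, and is bad for the restrictions of $\Gamma$ and $\chi$ to that hypersurface.

THEOREM 5.3: *Let $K$ be polyhedral and convex, and let $F$, $A$ and $g$ be $C^\infty$. For almost every $(v,y)$, the set $\Sigma_{v,y}$ is a Lipschitz submanifold of dimension $d$ near each of its regular points.*

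PROOF: By Lemma 2.3, the regular part of $\mathcal G$ is covered by the interiors of countably many closed balls whose intersections with $\mathcal G$ are compact. Stratify these intersections as above. Cover the strata, inside the open balls, by countably many pieces $Z$, each the zero set of a smooth submersion $\Gamma_Z$ on an open set.

Let $J$ be the map $(x,p,v,y)\mapsto(A,s,w)$ of (2.2), and put $\chi(x,p,v,y):=(v,y)$. Apply Lemma 5.2 to each pair $\Gamma_Z\circ J$ and $\chi$, and take $(v,y)$ outside the union of the resulting null sets. Put $j:=J(\cdot,\cdot,v,y)$.

If $r_0$ is a regular point of $\Sigma_{v,y}$, then $j(r_0)$ lies in some $Z$. Let $D$ be the tangent space to $Z$ there. Since $(r_0,v,y)$ is not bad, for each $(\delta v,\delta y)$ there is $\delta r$ with

$$j'(r_0)\delta r+(0,\delta y,\delta v)\in D .$$

This is (5.1), and Lemma 5.1 completes the proof.

The exceptional set cannot be omitted. Consider the quadratic program

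$$
\begin{aligned}
\text{minimize}\quad&\tfrac12x_1^2+x_2\\
\text{subject to}\quad&x_2\ge p_2,\quad x_2\ge-p_2,\quad x_2\ge p_1^3-p_1^2x_1 .
\end{aligned}
$$

Its constraints are everywhere regular. Its unique stationary point has $x_1=0$ if $|p_2|\ge p_1^3$, and otherwise

$$x_1=\min\{p_1^2,\ (p_1^3-|p_2|)/p_1^2\}.$$

For small $\varepsilon>0$, the parameters $(\varepsilon,\pm(\varepsilon^3-\frac12\varepsilon^4))$ give the same solution, with $x_1=\frac12\varepsilon^2$. The corresponding points of $\Sigma_{0,0}$ are less than $2\varepsilon^3$ apart. A path joining them in $\Sigma_{0,0}$ must cross $p_2=0$, where near the origin $x_1=\max\{p_1,0\}^2$. Its length is therefore at least $\frac14\varepsilon^2$. In a Lipschitz manifold, nearby points can be joined by paths of length comparable to their distance, so $\Sigma_{0,0}$ is not such a manifold near the origin.

**6. The need for polyhedrality.** Theorem 2.2 holds for all closed convex sets. We now show that, among cones, the passage to Lipschitz charts is possible only in the polyhedral case.

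THEOREM 6.1: *Let $K$ be a closed convex cone that is not polyhedral. There is a problem (1.1), with $f=\frac12|x|^2$ and with $g$ linear in $x$ and affine in $p$, whose constraints are everywhere regular and whose stationary set fails to be a Lipschitz manifold near some point.*

PROOF: Let $E$ be the span of $K$, and put $d:=\dim E$. Then $K^\circ=E^\perp+Q$, where $Q:=K^\circ\cap E$ is pointed and not polyhedral. Choose $e\in E$ so that

$$P:=\{u\in Q\mid\langle e,u\rangle=1\}$$

is a compact base of $Q$. Identify $R^n$ with $E^\perp\times R^2$, so that $n=m-d+2$. For $p\in E$ define

$$A(p)u:=\big(P_{E^\perp}u,\ \langle e,u\rangle,\ \langle p,u\rangle\big),\qquad g(x,p):=A(p)^*x .$$

Since $\ker A(p)\cap K^\circ=\{0\}$, the constraints are always regular. In the smooth coordinates $(x,p,s,w)$, the stationary set is given by $(s,w)\in G(A(p))$. By Theorem 2.2 it is a topological manifold of dimension $M:=d+n+m$. We denote the last two components of $w$ by $w_1$ and $w_2$.

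The base $P$ is not a polytope, so by Straszewicz's theorem [18, Th. 18.6] it has infinitely many distinct exposed points $u_i$. Choose unit vectors $p_i\in E$ such that $u_i$ is the unique maximizer of $\langle p_i,\cdot\rangle$ on $P$. Passing to a subsequence, we may suppose that

$$p_i\to p_\infty,\qquad u_i\to u_\infty,\qquad u_i\ne u_\infty,\qquad\frac{u_i-u_\infty}{|u_i-u_\infty|}\to\tau .$$

The points $\sigma_i:=(0,p_i,0,A(p_i)u_i)$ belong to $\Sigma$ and converge to a point $\sigma_\infty\in\Sigma$.

We first estimate the tangent cone at $\sigma_i$. To each point of $\Sigma$ near $\sigma_i$ there corresponds some $u\in P$ with

$$\langle s,u\rangle=0,\qquad w_2=w_1\langle p,u\rangle\le w_1\langle p_i,u_i\rangle+w_1\langle p-p_i,u\rangle .$$

As the point tends to $\sigma_i$, uniqueness of the maximizer forces $u\to u_i$. Every tangent vector at $\sigma_i$ therefore satisfies

$$
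\delta s\in K,\qquad\langle\delta s,u_i\rangle=0,\qquad\delta w_2\le\langle p_i,u_i\rangle\,\delta w_1+\langle\delta p,u_i\rangle .\tag{6.1}
$$

Now consider a limit of such vectors as $i\to\infty$. By (6.1) the approximating vectors have $\langle\delta s,u_i-u_\infty\rangle\ge0$, so the limit has $\langle\delta s,\tau\rangle\ge0$. The limit also has $\delta s\in K$ and $\langle\delta s,u_\infty\rangle=0$. Hence it has $\langle\delta s,u_i-u_\infty\rangle\le0$ for every $i$, and so $\langle\delta s,\tau\rangle\le0$. All such limits thus satisfy

$$
\delta s\in E\cap u_\infty^\perp\cap\tau^\perp,\qquad\delta w_2\le\langle p_\infty,u_\infty\rangle\,\delta w_1+\langle\delta p,u_\infty\rangle .\tag{6.2}
$$

The vectors $u_\infty$ and $\tau$ in $E$ are independent, because $\langle e,u_\infty\rangle=1$ and $\langle e,\tau\rangle=0$. Consequently (6.2) describes a closed half-space, with the origin on its boundary, in a subspace of dimension $n+d+(d-2)+n=M$.

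Suppose that $\gamma$ were a lipeomorphism from an open subset of $R^M$ onto a neighborhood of $\sigma_\infty$ in $\Sigma$. For large $i$ put $t_i:=\gamma^{-1}(\sigma_i)$. The maps

$$t\mapsto\varepsilon^{-1}\big(\gamma(t_i+\varepsilon t)-\sigma_i\big)$$

fix the origin and have the same upper and lower Lipschitz bounds as $\gamma$. By the Arzelà–Ascoli theorem they converge, along a sequence $\varepsilon\downarrow0$, to a map $\gamma_i$ on $R^M$ with those bounds, whose values satisfy (6.1). A subsequence of the $\gamma_i$ converges in turn to a continuous injection of $R^M$ into the half-space (6.2), taking the origin to a boundary point. This contradicts invariance of domain and completes the proof.

## REFERENCES

[1] M. Benko and R. T. Rockafellar, "Primal-dual stability in local optimality," arXiv:2401.00601.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

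[3] J. W. Daniel, "Stability of the solution of definite quadratic programs," *Mathematical Programming* 5 (1973) 41–53.

[4] H. Günzel, "Stationary point sets: convex quadratic optimization is universal in nonlinear optimization," arXiv:1210.6817.

[5] D. Klatte and B. Kummer, "Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities," *SIAM Journal on Optimization* 16 (2005) 96–119.

[6] M. Kojima, "Strongly stable stationary solutions in nonlinear programs," in: S. M. Robinson, ed., *Analysis and computation of fixed points* (Academic Press, New York, 1980) 93–138.

[7] M. Kojima and R. Hirabayashi, "Continuous deformation of nonlinear programs," *Mathematical Programming Study* 21 (1984) 150–198.

[8] J. Liu, "Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections," *SIAM Journal on Control and Optimization* 33 (1995) 1040–1060.

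[9] P. Mestres, A. Allibhoy and J. Cortés, "Regularity properties of optimization-based controllers," arXiv:2311.13167.

[10] J. Milnor, *Topology from the differentiable viewpoint* (University Press of Virginia, Charlottesville, 1965).

[11] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal* 29 (1962) 341–346.

[12] T. Mostowski, "Lipschitz equisingularity," *Dissertationes Mathematicae* 243 (1985).

[13] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Annales Scientifiques de l'École Normale Supérieure* (4) 27 (1994) 661–696.

[14] R. A. Poliquin and R. T. Rockafellar, "Prox-regular functions in variational analysis," *Transactions of the American Mathematical Society* 348 (1996) 1805–1838.

[15] D. Ralph and S. Dempe, "Directional derivatives of the solution of a parametric nonlinear program," *Mathematical Programming* 70 (1995) 159–172.

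[16] S. M. Robinson, "Generalized equations and their solutions, Part II: Applications to nonlinear programming," Technical Summary Report No. 2048, Mathematics Research Center, University of Wisconsin–Madison (1980); *Mathematical Programming Study* 19 (1982) 200–221. Theorem numbers refer to the report.

[17] S. M. Robinson, "Normal maps induced by linear transformations," *Mathematics of Operations Research* 17 (1992) 691–714.

[18] R. T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

[19] R. T. Rockafellar, "Maximal monotone relations and the second derivatives of nonsmooth functions," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire* 2 (1985) 167–184.

[20] S. Schecter, "Structure of the first-order solution set for a class of nonlinear programs with parameters," *Mathematical Programming* 34 (1986) 84–110.

[21] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research* 4 (1979) 425–430.

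[22] G. Valette, "Lipschitz triangulations," *Illinois Journal of Mathematics* 49 (2005) 953–979.

[23] G. Valette, "Regular vectors and bi-Lipschitz trivial stratifications in o-minimal structures," in: *Handbook of geometry and topology of singularities IV* (Springer, Cham, 2023).
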